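# Eckstein's Approximation Criterion for the Method of Multipliers When the Primal Infimum Is Not Attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein's criterion ends each minimization in a method of multipliers once a subgradient of the augmented Lagrangian, weighted by the norm of the primal iterate, is small. Its convergence theory assumes a KKT pair, whereas the theory based on ε-optimality needs only a dual solution. This paper asks whether the primal half of the pair is needed. For the classical quadratic method on a semialgebraic convex program, it is not. With the criterion and its summability condition unchanged, the multipliers converge and the primal iterates are asymptotically optimal whenever a dual solution exists and there is no duality gap. The same conclusion holds for all programs definable in an o-minimal structure if and only if that structure is polynomially bounded. Semialgebraic examples show that the result fails if the weight is replaced by a smaller power of the norm, if a duality gap is allowed, or if the exponential method replaces the quadratic one.

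## 1 Introduction

Consider the convex program

$$\min\ f(x)\quad\text{S.T.}\quad g(x)\le 0, \tag{1}$$

where $g=(g_1,\dots,g_m)$ and $f,g_1,\dots,g_m:\mathbb R^n\to(-\infty,+\infty]$ are closed proper convex. At iteration $k$, the classical method of multipliers approximately minimizes

$$\phi_k(x)=f(x)+\frac1{2c_k}\big\|[p^{k-1}+c_kg(x)]_+\big\|^2 \tag{2}$$

and sets $p^k=[p^{k-1}+c_kg(x^k)]_+$. The penalty parameters $c_k$ are bounded away from zero.

Rockafellar [19, Theorem 4] proved that $\{p^k\}$ converges whenever the dual problem has a solution, provided that $\phi_k(x^k)-\inf\phi_k$ tends to zero fast enough. That condition is usually impossible to check. Eckstein [6] replaced it with the verifiable test

$$y^k\in\partial\phi_k(x^k),\qquad \|y^k\|\max\{\beta,\|x^k\|\}\le\epsilon_k,\qquad \sum_k c_k\epsilon_k<\infty, \tag{3}$$

and proved convergence, for a general class of Bregman methods, when (1) has a KKT pair.

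This leaves a case open. The test can be met whenever (1) and its dual are feasible and $\epsilon_k>0$ [6, Proposition 6.4], but the convergence proof compares $x^k$ with a primal solution. A program with a Slater point and a finite optimal value always has multipliers, yet it need not have a primal solution. Every asymptotically optimal sequence is then unbounded, so the weight in (3) matters most in this case. Do the multipliers still converge?

Later work does not appear to settle the question. The relative error criteria of [7, 8] also use a KKT pair to prove convergence; in its absence, [7] concludes only that one of two sequences is unbounded. Li, Rockafellar and Sun [13] use the same kind of weight, and remove it when a KKT pair exists and the primal solution set is bounded. Andrews, Carpentier and Taylor [1] dispense with attainment and even feasibility, but return to ε-optimality.

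The answer depends on the functions that describe the problem:

- Suppose the data are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. If a dual solution exists and there is no duality gap, the quadratic method with the test (3) has convergent multipliers and asymptotically optimal primal iterates (Propositions 3.8 and 4.1). The dual solution set may be unbounded, and the subproblem solver is arbitrary.
- If logarithms are allowed, the multipliers can oscillate forever, even with a Slater point and geometrically decreasing tolerances (Proposition 6.2). Polynomial boundedness is therefore necessary as well as sufficient among o-minimal structures (Corollary 6.3).

For one smooth semialgebraic function $\phi$ and a value $\phi^*$, it is known that $|\phi(x)-\phi^*|\le C\|x\|\|\nabla\phi(x)\|$ when $\|x\|$ is large and $\phi(x)$ is near $\phi^*$ [4]. This suggests that (3) has the right weight. However, such estimates are not uniform in families: the function $\max\{1-x/\rho,0\}$ has optimality gap 1 at the origin, where its slope is $-1/\rho$. We therefore bound the sum of the errors over a run, without bounding the individual errors in terms of $\epsilon_k$.

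The duality framework comes from [6]. The new step is the construction of a potential function from Lipschitz selections [9] and Lipschitz stratifications [15, 16, 17]. Related ideas appear elsewhere. Kirchheim, Kopecká and Müller [10] control products of projections using potentials whose gradients are Lipschitz and tangent to given subspaces. Lai and Song [12] apply Lipschitz stratifications to subgradient sequences. The relation between subgradients and derivatives along strata is developed in [3].

Section 2 collects background. Sections 3 and 4 treat the dual and primal iterates, and Section 5 covers equality and conic constraints. Section 6 gives the counterexamples.

## 2 Theoretical Background

### 2.1 Conjugate Duality

Let $F(x,u)=f(x)$ if $g(x)+u\le0$, and $F(x,u)=+\infty$ otherwise. The perturbed dual function is

$$Q(y,p)=\inf_{x,u}\{F(x,u)-\langle x,y\rangle-\langle u,p\rangle\}=-F^*(y,p).$$

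The primal and dual optimal values are $f^*=\inf_xF(x,0)$ and $d^*=\sup_pQ(0,p)$.

**Assumption 2.1** *Problem (1) and its dual are feasible, so that $-\infty<d^*\le f^*<\infty$.*

A *dual solution* is a maximizer of $Q(0,\cdot)$. It is a *Kuhn–Tucker vector* if also $d^*=f^*$. One exists, for example, when $f^*$ is finite, the $g_i$ are finite, and $g(\tilde x)<0$ for some $\tilde x\in\operatorname{ri}\operatorname{dom}f$ [18, Theorem 28.2].

We work with the closed proper convex function

$$G(y,p)=d^*-Q(y,p).$$

Thus $G(0,\cdot)\ge0$, with equality exactly at the dual solutions. A *state* is a quadruple $(x,u,y,p)$ with $(x,u)\in\partial G(y,p)$, that is,

$$G(y',p')\ge G(y,p)+\langle x,y'-y\rangle+\langle u,p'-p\rangle\qquad\forall\,y',p'. \tag{4}$$

For a given state, we abbreviate

$$G=G(y,p),\qquad G^-=\max\{-G,0\},\qquad e=\|y\|(1+\|x\|).$$

### 2.2 Definable Sets and Stratifications

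We refer to [5] for o-minimal structures on the real field, including definable choice and the existence of one-sided limits. A structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is bounded by a polynomial near $+\infty$. The semialgebraic sets form such a structure, and the reader may take "definable" to mean "semialgebraic" in Sections 2–5.

**Assumption 2.2** *The epigraphs of $f,g_1,\dots,g_m$ are definable in a fixed polynomially bounded o-minimal structure.*

The function $G$ and the set of states are then definable.

**Proposition 2.3** [14] *In a polynomially bounded structure, a definable function $\varphi:(0,1)\to\mathbb R$ either vanishes near $0$ or satisfies $\varphi(t)\sim\alpha t^b$ as $t\downarrow0$, for some $\alpha\ne0$ and $b\in\mathbb R$. An o-minimal structure that is not polynomially bounded defines the exponential function.*

We call $b$ the *order* of $\varphi$. Note that $\varphi(st)/\varphi(t)\to s^b$ for each $s>0$.

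**Proposition 2.4** [11] *Every definable set is a finite union of definable sets $H$ with the following property, for some constant $C$: any $q,q'\in H$ are joined by a piecewise $C^1$ arc in $H$ of length at most $C\|q-q'\|$.*

A *stratification* of a closed definable set $X\subseteq\mathbb R^N$ is a chain of closed definable sets

$$\emptyset=Z^{-1}\subseteq Z^0\subseteq\dots\subseteq Z^N=X$$

in which each $S^j=Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The components of the $S^j$ are the *strata*. The stratification is *compatible* with a subset of $X$ if that subset is a union of strata.

Let $\Pi_q$ be the orthogonal projection onto the tangent space of the stratum through $q$. A vector field $\xi$ is *tangent* at $q$ if $\Pi_q\xi(q)=\xi(q)$. On $Z^0$, this means that $\xi$ vanishes.

The next result is the existence theorem for Mostowski's Lipschitz stratifications [15], in the vector field form due to Parusiński.

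**Proposition 2.5** [16, 17] *In a polynomially bounded structure, let $X$ be compact and definable. Let finitely many definable subsets of $X$ be given, one of them a singleton. There are a compatible stratification and a constant $C$ such that, whenever $Y$ is closed and $Z^{j-1}\subseteq Y\subseteq Z^j$, every tangent $L$-Lipschitz field on $Y$ extends to a tangent $CL$-Lipschitz field on $X$.*

We need a version for the whole space.

**Lemma 2.6** *Given finitely many definable subsets of $\mathbb R^N$, there are a compatible stratification of $\mathbb R^N$ with $0\in Z^0$ and a constant $C$ such that:*

*(i) If $Y$ is closed, $0\in Y$, $Z^{j-1}\subseteq Y\subseteq Z^j$, and an $L$-Lipschitz field $V$ on $\mathbb R^N$ is tangent on $Y$, then some everywhere tangent $CL$-Lipschitz field agrees with $V$ on $Y$.*

*(ii) For $j\ge1$ and $q,q'\in S^j$, one has $\|\Pi_q-\Pi_{q'}\|\le C\|q-q'\|/\operatorname{dist}(q,Z^{j-1})$.*

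**Proof.** Identify $\mathbb R^N\cup\{\infty\}$ with a sphere by stereographic projection. Apply Proposition 2.5 to the given sets, $\{0\}$, and $\{\infty\}$. The transition between the two stereographic charts is $q\mapsto q/\|q\|^2$, which carries a field $V$ to

$$q\mapsto\big(\|q\|^2I-2qq^\top\big)V\big(q/\|q\|^2\big).$$

If $V$ is $L$-Lipschitz and $V(0)=0$, then $\|V(q/\|q\|^2)\|\le L/\|q\|$. By the product rule, the new field is Lipschitz with constant a fixed multiple of $L$, and it vanishes at $0$. The same local estimate applies in the reverse direction. Hence Lipschitz fields on $\mathbb R^N$ vanishing at $0$ correspond, with comparable constants, to Lipschitz fields on the sphere vanishing at both poles. Extending from $Y\cup\{\infty\}$ proves (i).

For (ii), let $v$ be a unit tangent vector at $q$. Apply (i) to $V=\operatorname{dist}(\cdot,Z^{j-1})v$ and $Y=Z^{j-1}\cup\{q\}$. Evaluating the resulting field at $q'$ gives

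$$\|v-\Pi_{q'}v\|\le C\|q-q'\|/\operatorname{dist}(q,Z^{j-1}).$$

The two tangent spaces have the same dimension, so (ii) follows. □

### 2.3 Extension and Selection

The first result below is a special case of the Whitney–Glaeser extension theorem; see for example [2].

**Proposition 2.7** *Let $Y\subseteq\mathbb R^N$ and $\nu:Y\to\mathbb R^N$ satisfy*

$$\|\nu(q)-\nu(q')\|\le L\|q-q'\|,\qquad|\langle\nu(q),q'-q\rangle|\le L\|q-q'\|^2\qquad\forall\,q,q'\in Y.$$

*Then there is a differentiable $W:\mathbb R^N\to\mathbb R$ with $W=0$ and $\nabla W=\nu$ on $Y$, whose gradient is $CL$-Lipschitz. The constant $C$ depends only on $N$.*

The second is the finiteness principle of Fefferman and Shvartsman.

**Proposition 2.8** [9] *For each $m$ there is $\lambda_m\ge1$ with the following property. Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every restriction of $\Gamma$ to at most $2^m$ points has an $L$-Lipschitz selection, then $\Gamma$ has a $\lambda_mL$-Lipschitz selection.*

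## 3 Algorithm and Convergence of the Dual Iterates

Assumptions 2.1 and 2.2 are in force throughout this section. The algorithm is the quadratic case of [6, Algorithm 3.1].

**Algorithm 3.1** *Choose $p^0\in\mathbb R^m$, $\beta>0$, penalty parameters with $\underline c=\inf_kc_k>0$, and tolerances $\epsilon_k\ge0$ with $\sum_kc_k\epsilon_k<\infty$. With $\phi_k$ as in (2), generate any sequences satisfying*

$$y^k\in\partial\phi_k(x^k), \tag{5}$$

$$\|y^k\|\max\{\beta,\|x^k\|\}\le\epsilon_k, \tag{6}$$

$$p^k=[p^{k-1}+c_kg(x^k)]_+. \tag{7}$$

Dual feasibility makes each $\phi_k$ bounded below, so such sequences exist when all $\epsilon_k>0$ [6, Proposition 6.3]. Define

$$u^k=\frac{p^{k-1}-p^k}{c_k},\qquad G_k=G(y^k,p^k),\qquad e_k=\|y^k\|(1+\|x^k\|).$$

Since $e_k\le(1+1/\beta)\epsilon_k$, the sum $E=\sum_kc_ke_k$ is finite and $e_k\to0$. We first restate the basic relations of [6].

**Lemma 3.2** *Each $(x^k,u^k,y^k,p^k)$ is a state. Whenever $G(0,p)<\infty$,*

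$$\|p^k-p\|^2+c_k^2\|u^k\|^2+2c_kG_k\le\|p^{k-1}-p\|^2+2c_k\big(G(0,p)+e_k\big). \tag{8}$$

**Proof.** Up to an additive constant,

$$\phi_k(x)=\min_u\Big\{F(x,u)-\langle p^{k-1},u\rangle+\frac{c_k}2\|u\|^2\Big\}, \tag{9}$$

and $u^k$ attains the minimum when $x=x^k$. By (5), the pair $(x^k,u^k)$ jointly minimizes the expression in braces minus $\langle y^k,x\rangle$. Hence $(y^k,p^k)\in\partial F(x^k,u^k)$, which is equivalent to the first claim.

Taking $(y',p')=(0,p)$ in (4) gives $\langle u^k,p^k-p\rangle\ge G_k-G(0,p)-e_k$. Now expand $\|p^{k-1}-p\|^2=\|p^k-p+c_ku^k\|^2$. □

In view of (8), the task is to prove that $\sum_kc_kG_k^-<\infty$. A KKT pair $(x^*,p^*)$ would give $G_k^-\le\|x^*\|\|y^k\|$ at once. Without one, we proceed in three steps:

- We find a Lipschitz field $V$ for which $\langle u^k,V(p^k)\rangle$ dominates an arbitrarily large multiple of $G_k^-$, up to terms that are summable or controlled by (8).
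- We replace $V$ by a gradient $\nabla W$, at a cost independent of that multiple.
- We sum over $k$, so that the values of $W$ telescope.

The first step rests on a property of curves of states.

**Lemma 3.3** *Let $(x(t),u(t),y(t),p(t))$ be a definable curve of states. Suppose that $G(t)<0$ and that, as $t\downarrow0$,*

$$G(t)\to0,\qquad u(t)\to0,\qquad e(t)=o(|G(t)|).$$

*Then, for all but finitely many $s>0$,*

$$\frac{\langle u(t),p(t)-p(st)\rangle}{|G(t)|}\to+\infty.$$

**Proof.** Let $a>0$ be the order of $G(t)$. For fixed $s$ we have $\|y(st)\|=O(\|y(t)\|)$, so (4) gives

$$\langle u(t),p(t)-p(st)\rangle\ge G(t)-G(st)-O(e(t))=|G(t)|\big(s^a-1+o(1)\big). \tag{10}$$

Consider the real vector space spanned by the germs at $0$ of $1,p_1(t),\dots,p_m(t)$. Germs of distinct orders are linearly independent, so only finitely many orders occur. Choose one germ of each order, taking the constant $1$ for order zero. These germs form a basis, since subtracting a suitable multiple of one of them from any nonzero germ either annihilates it or raises its order.

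Let $\varphi_1,\dots,\varphi_r$ be the nonconstant basis elements, with distinct nonzero orders $b_1,\dots,b_r$. Then

$$\langle u(t),p(t)-p(st)\rangle=\sum_{j=1}^rv_j(t)\varphi_j(t)\big(1-s^{b_j}+o(1)\big), \tag{11}$$

where each $v_j$ is a fixed linear combination of the components of $u$. In particular, $v_j(t)\to0$.

Put $M(t)=|G(t)|+\sum_j|v_j(t)\varphi_j(t)|$. By definability, the limits $\alpha_0=\lim|G|/M$ and $\alpha_j=\lim v_j\varphi_j/M$ exist, and they are not all zero. Dividing (10) by $M(t)$ gives

$$\chi(s):=\sum_{j=1}^r\alpha_j(1-s^{b_j})\ge\alpha_0(s^a-1)\qquad\forall\,s>0. \tag{12}$$

Suppose $\alpha_0>0$. Whenever $\alpha_j\ne0$, the product $v_j\varphi_j$ has order $a$, and $v_j\to0$ forces $b_j<a$. Then (12) fails as $s\to\infty$.

Thus $\alpha_0=0$, and $\chi$ is a nonnegative, nontrivial combination of distinct powers of $s$. It has finitely many zeros. For every other $s$, the left side of (11) is asymptotic to $\chi(s)M(t)$, while $M(t)/|G(t)|\to\infty$. □

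The next result applies to definable sets $B\subseteq\mathbb R^m$ with the following property:

$$\text{for each }\eta>0,\quad G(y,p)\ge-\eta\quad\text{for all }p\in B\text{ and all }y\text{ in some neighborhood of }0. \tag{13}$$

**Proposition 3.4** *Let $B$ be definable and satisfy (13). For every $K>0$ there is $\Lambda\ge1$ with the following property. Given finitely many states with $p\in B$ and $e\le1/\Lambda$, there is a $3\lambda_m$-Lipschitz field $V$ on $\mathbb R^m$, with $V(0)=0$, such that each of these states satisfies*

$$\langle u,V(p)\rangle\ge KG^--3|G|-\|u\|^2-\Lambda e. \tag{14}$$

**Proof.** We first claim that $\Lambda$ can be chosen so that any $2^m$ such states, indexed by $j$ and not necessarily distinct, admit vectors $v^j$ satisfying

$$\|v^j\|\le3\|p^j\|,\qquad\|v^i-v^j\|\le3\|p^i-p^j\|, \tag{15}$$

together with (14) for $v^j$ in place of $V(p^j)$.

Suppose not. Definable choice gives $2^m$ definable curves of states that form a counterexample for $\Lambda=1/t$, for each $t\in(0,1)$. On each curve, the inequality

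$$KG^-\le\|u\|^2+(1/t-3)e \tag{16}$$

either holds for all small $t$ or fails for all small $t$.

Consider a curve on which (16) fails. Then $G<0$ and $e=o(|G|)$. Also $\|y\|\le e\le t$, so (13) gives $G\to0$, and hence $u\to0$. Lemma 3.3 therefore applies to this curve.

Choose $s$ outside the finitely many exceptional values of these curves. Choose it also so close to $1$ that $\varphi(st)\le2\varphi(t)$ for small $t$ whenever $\varphi$ is one of the functions $\|p^j\|$, $\|p^i-p^j\|$, $\|y^j\|$ or $|G(y^j,p^j)|$. Proposition 2.3 permits this choice.

The vectors $v^j=p^j(t)-p^j(st)$ satisfy (15) for small $t$. On every curve, (4) gives

$$\langle u^j,v^j\rangle\ge-3|G|-3e.$$

Where (16) holds, this implies (14). Where it fails, (14) follows from Lemma 3.3. The curves are thus not counterexamples for small $t$, and the claim is proved.

Now take any finite family of states as in the statement. Let $\Gamma(j)$ be the compact convex set of vectors that have norm at most $3\|p^j\|$ and satisfy (14) for state $j$. For $\eta>0$, give distinct indices the distance $\|p^i-p^j\|+\eta$. The claim and Proposition 2.8 yield a $3\lambda_m$-Lipschitz selection. Letting $\eta\downarrow0$ along a subsequence, we obtain $v^j\in\Gamma(j)$ with

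$$\|v^i-v^j\|\le3\lambda_m\|p^i-p^j\|.$$

Set $V(p^j)=v^j$ and $V(0)=0$, and extend $V$ by Kirszbraun's theorem. □

The Lipschitz constant in Proposition 3.4 does not depend on $K$. For the second step, we split a Lipschitz field into a gradient and a tangent field.

**Lemma 3.5** *Fix a stratification as in Lemma 2.6. There is a constant $C$ such that every $L$-Lipschitz field $V$ on $\mathbb R^N$ with $V(0)=0$ can be written as $V=\nabla W+\xi$, where $\xi$ is everywhere tangent, $\nabla W$ and $\xi$ are $CL$-Lipschitz, and $W$ and $\nabla W$ vanish at $0$.*

**Proof.** Below, $C$ denotes constants depending only on the stratification. Split each $S^j$ as in Proposition 2.4, and list the pieces $H_1,H_2,\dots$ in order of nondecreasing $j$. Put $Y_0=\{0\}$ and $Y_i=Y_{i-1}\cup\operatorname{cl}H_i$. The field $V$ is tangent on $Y_0$.

There are finitely many pieces, so it suffices to prove the following step. If $V$ is $L$-Lipschitz and tangent on $Y=Y_{i-1}$, then $V-\nabla W$ is tangent on $Y_i$ for some $W$ that has a $CL$-Lipschitz gradient and vanishes together with its gradient on $Y$.

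Let $H=H_i\subseteq S^j$, so that $Z^{j-1}\subseteq Y\subseteq Z^j$. Lemma 2.6(i) gives a tangent field $\zeta$ that agrees with $V$ on $Y$. The difference $D=V-\zeta$ is $CL$-Lipschitz and vanishes on $Y$. On $Z^j$, define

$$\nu(q)=(I-\Pi_q)V(q)=(I-\Pi_q)D(q).$$

Then

$$\|\nu(q)\|\le\|D(q)\|\le CL\operatorname{dist}(q,Y). \tag{17}$$

For $q,q'\in S^j$, Lemma 2.6(ii) and (17) give

$$\|\nu(q)-\nu(q')\|\le\|\Pi_q-\Pi_{q'}\|\,\|D(q)\|+\|D(q)-D(q')\|\le CL\|q-q'\|.$$

When $j=0$, the first term is zero. Together with (17), this shows that $\nu$ is $CL$-Lipschitz on $Z^j$.

Next we check that $|\langle\nu(q),q'-q\rangle|\le CL\|q-q'\|^2$ on $Y\cup H$. If either point lies in $Y$, this follows from (17). Otherwise, join the points by an arc $\gamma$ in $H$ of length at most $C\|q-q'\|$. Since $\nu(\gamma)$ is orthogonal to $\dot\gamma$,

$$|\langle\nu(q),q'-q\rangle|=\Big|\int\langle\nu(q)-\nu(\gamma),\dot\gamma\rangle\Big|\le CL\|q-q'\|^2.$$

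Proposition 2.7 now gives $W$ with $W=0$ and $\nabla W=\nu$ on $Y\cup H$, and by continuity on $Y_i$. For $q\in Y_i$, we have $V(q)-\nabla W(q)=\Pi_qV(q)$, as required. □

**Proposition 3.6** *There is a constant $C_1$, depending only on $G$, with the following property. For every $3\lambda_m$-Lipschitz field $V$ on $\mathbb R^m$ with $V(0)=0$, there is $W:\mathbb R^m\to\mathbb R$ such that $\nabla W$ is $C_1$-Lipschitz, $|W(p)|\le\frac12C_1\|p\|^2$, and every state with $e\le1$ satisfies*

$$|\langle u,V(p)-\nabla W(p)\rangle|\le C_1\big(|G|+\|u\|^2+e\big). \tag{18}$$

**Proof.** Apply Lemma 2.6 in the space of triples $(p,y,w)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$ to the sets

$$X=\{(p,y,w):G(y,p)=w|w|\},\qquad\{y=0\},\qquad\{w=0\}.$$

By Lemma 3.5, write $(V(p),0,0)=\nabla\widetilde W+\xi$, with $\xi=(\xi_p,\xi_y,\xi_w)$ tangent. Put $W(p)=\widetilde W(p,0,0)$, so that $\xi_p(p,0,0)=V(p)-\nabla W(p)$. The bounds on $W$ and $\nabla W$ follow from the lemma.

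Tangency forces $\xi_y=0$ on $\{y=0\}$ and $\xi_w=0$ on $\{w=0\}$. Since $\xi$ is Lipschitz, at any point $(p,y,w)$ we have

$$\|\xi_y\|\le C\|y\|,\qquad|\xi_w|\le C|w|,\qquad\|\xi_p-V(p)+\nabla W(p)\|\le C(\|y\|+|w|). \tag{19}$$

Given a state, choose $w$ so that $(p,y,w)\in X$. By (4), this point minimizes the $C^1$ function

$$(p',y',w')\mapsto w'|w'|-\langle x,y'\rangle-\langle u,p'\rangle$$

over $X$, and hence over its own stratum. The derivative along $\xi$ therefore vanishes:

$$\langle u,\xi_p\rangle=2|w|\xi_w-\langle x,\xi_y\rangle.$$

Combining this with (19) gives

$$|\langle u,V(p)-\nabla W(p)\rangle|\le C\big(2w^2+\|x\|\|y\|+\|u\|\|y\|+\|u\||w|\big).$$

Since $w^2=|G|$ and $\|y\|^2\le e$, Young's inequality yields (18). □

We can now carry out the third step.

**Proposition 3.7** *Suppose a dual solution exists, and the sequence $\{p^k\}$ of Algorithm 3.1 lies in a definable set $B$ satisfying (13). Then*

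$$\sum_kc_k|G_k|<\infty,\qquad\sum_kc_k^2\|u^k\|^2<\infty. \tag{20}$$

**Proof.** Set $C_2=(C_1+3)(1+1/\underline c)$ and $K=4C_2+1$. Take $\Lambda$ from Proposition 3.4, and choose $k_0$ so that $e_k\le1/\Lambda$ for $k>k_0$. Fix a dual solution $p^*$. For $\ell>k_0$, with sums over $k_0<k\le\ell$, define

$$A_\ell=\sum c_kG_k^-,\qquad T_\ell=\|p^\ell-p^*\|^2+\sum\big(c_k^2\|u^k\|^2+2c_k|G_k|\big).$$

Summing (8) and using $G_k=|G_k|-2G_k^-$ gives

$$T_\ell\le4A_\ell+\|p^{k_0}-p^*\|^2+2E. \tag{21}$$

Apply Proposition 3.4 to the states with $k_0<k\le\ell$, and Proposition 3.6 to the resulting field. The maps $V$ and $W$ may depend on $\ell$, but the constants do not. Since $p^{k-1}=p^k+c_ku^k$,

$$c_k\langle u^k,\nabla W(p^k)\rangle\le W(p^{k-1})-W(p^k)+\tfrac12C_1c_k^2\|u^k\|^2.$$

Together with (14) and (18), this yields

$$Kc_kG_k^-\le W(p^{k-1})-W(p^k)+C_2\big(c_k^2\|u^k\|^2+2c_k|G_k|\big)+(C_1+\Lambda)c_ke_k.$$

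Sum over $k$ and use $-W(p^\ell)\le C_1\|p^\ell-p^*\|^2+C_1\|p^*\|^2$ to obtain

$$KA_\ell\le C_2T_\ell+C_1\big(\|p^{k_0}\|^2+\|p^*\|^2\big)+(C_1+\Lambda)E.$$

Substituting (21) and recalling that $K=4C_2+1$, we find that $A_\ell$ is bounded independently of $\ell$. By (21), so is $T_\ell$. □

**Proposition 3.8** *Under Assumptions 2.1 and 2.2, let $\{p^k\}$ be generated by Algorithm 3.1. Suppose that either*

*(a) problem (1) has a Kuhn–Tucker vector, or*

*(b) $\{p^k\}$ is bounded.*

*Then (20) holds and $\{p^k\}$ converges to a dual solution. In particular, when $d^*=f^*$, the sequence converges if and only if a dual solution exists.*

**Proof.** In case (a), every feasible point $z$ gives $G(y,p)\ge f^*-f(z)+\langle z,y\rangle$ for all $y$ and $p$. Choosing $f(z)$ close to $f^*$ shows that $B=\mathbb R^m$ satisfies (13).

In case (b), let $B$ be a closed ball containing $\{p^k\}$. It satisfies (13), because $G$ is lower semicontinuous and $G(0,\cdot)\ge0$. Summing (8) and using $\sum_kc_k=\infty$ gives $\liminf_kG_k\le G(0,p)$ for every dual feasible $p$. Hence $\liminf_kG_k\le0$. Since $y^k\to0$, lower semicontinuity shows that some limit point of $\{p^k\}$ is a dual solution.

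In both cases, Proposition 3.7 gives (20). For every dual solution $p$, (8) implies

$$\|p^k-p\|^2\le\|p^{k-1}-p\|^2+2c_k(|G_k|+e_k).$$

The last term is summable, so $\|p^k-p\|$ converges. Thus $\{p^k\}$ has a limit point $p^\infty$. Since $G_k\to0$ and $y^k\to0$, this point is a dual solution. Taking $p=p^\infty$ proves that $p^k\to p^\infty$. □

## 4 The Primal Iterates

The primal sequence cannot converge to a solution when none exists. It does approach feasibility and the optimal value, and its weighted averages do so at the usual rate. Put

$$s_\ell=\sum_{k=1}^\ell c_k,\qquad\breve x^\ell=\frac1{s_\ell}\sum_{k=1}^\ell c_kx^k.$$

**Proposition 4.1** *Under the hypotheses of Proposition 3.8, $f(x^k)\to d^*$ and $[g(x^k)]_+\to0$. Moreover,*

$$|f(\breve x^\ell)-d^*|+\|[g(\breve x^\ell)]_+\|=O(1/s_\ell).$$

*In case (a), the limiting value $d^*$ is the primal optimal value.*

**Proof.** Since $(y^k,p^k)\in\partial F(x^k,u^k)$, we have $g(x^k)\le-u^k$, and Fenchel's equality gives

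$$f(x^k)-d^*=-G_k+\langle x^k,y^k\rangle+\langle u^k,p^k\rangle. \tag{22}$$

By (20), $u^k\to0$ and $G_k\to0$. As $e_k\to0$ and $\{p^k\}$ is bounded, the first assertion follows.

Convexity gives $g(\breve x^\ell)\le(p^\ell-p^0)/s_\ell$. Multiply (22) by $c_k$ and sum, using $2c_k\langle u^k,p^k\rangle\le\|p^{k-1}\|^2-\|p^k\|^2$. This shows that $s_\ell(f(\breve x^\ell)-d^*)$ is bounded above. The matching lower bound follows from $f(\breve x^\ell)+\langle p^\infty,g(\breve x^\ell)\rangle\ge d^*$. □

## 5 Extension to Equality and Conic Constraints

Let $\mathcal C\subseteq\mathbb R^m$ be a closed convex cone, and consider minimizing $f(x)$ subject to $b-Ax\in\mathcal C$. Equality constraints correspond to factors $\{0\}$ of $\mathcal C$. In (2) and (7), replace $g(x)$ by $Ax-b$, and replace $[\,\cdot\,]_+$ by projection onto the dual cone $\mathcal C^*$.

**Corollary 5.1** *Suppose $f$ and $\mathcal C$ are definable in a polynomially bounded o-minimal structure, and the conic program has a finite optimal value and a Kuhn–Tucker vector. Then the modified algorithm gives multipliers converging to a Kuhn–Tucker vector, with $f(x^k)\to f^*$ and $\operatorname{dist}(b-Ax^k,\mathcal C)\to0$.*

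**Proof.** Let $F(x,u)=f(x)$ when $b-Ax-u\in\mathcal C$, and $+\infty$ otherwise. Moreau's decomposition shows that (9) holds and that its minimum at $x^k$ is attained by $u^k$. Section 3 and (22) use only this fact, Assumption 2.1, and that $F$ is closed, proper, convex and definable. Finally, $\operatorname{dist}(b-Ax^k,\mathcal C)\le\|u^k\|$. □

The corollary covers every strictly feasible semidefinite or second-order cone program with a finite optimal value, whether or not that value is attained.

## 6 Divergence Results

This section drops Assumption 2.2 and takes $c_k\equiv1$ and $\beta=1$.

To verify (5), it suffices to exhibit $y^k$ as a subgradient at $x^k$ of $f+\langle p^k,g\rangle$. Indeed, the penalty is a convex function of $g(x)$ whose gradient at $g(x^k)$ is $p^k$. The same observation applies to the exponential method considered below.

Let $R_0\ge1$, and let $\psi:[R_0,\infty)\to(0,1]$ be a $C^1$ convex function decreasing from $1$ to $0$. Consider (1) in $\mathbb R^4$, with $g(x)=(x_1,x_2)$ and

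$$f(x)=\tfrac12(x_1-x_3)^2-x_1+x_3+\max\big\{\tfrac12x_1^2,\ \tfrac1{200}x_3^2-x_2\big\} \tag{23}$$

on the domain $\{x:x_4\ge R_0,\ x_3\ge\psi(x_4)\}$.

This program has a Slater point. At feasible points, $f(x)\ge x_3>0$, while $f(0,0,\psi(R),R)\to0$ as $R\to\infty$. Thus $f^*=0$ is not attained. Every $(1,\tau)$ with $0\le\tau\le1$ is a Kuhn–Tucker vector.

**Lemma 6.1** *There is an absolute constant $C$ such that, for every $\delta\in(0,1/10]$, program (23) admits sequences satisfying (5) and (7) for which $\{p^k\}$ does not converge. Writing $R_k=x_4^k$, they satisfy*

$$\|y^k\|\le2|\psi'(R_k)|,\qquad\|x^k\|\le2R_k,\qquad\psi(R_k)\le C\min\{\delta,k^{-1/2}\}. \tag{24}$$

**Proof.** Write $p^k=(1+\pi_k,\tau_k)$. We first describe one iteration. Suppose $\tau_{k-1}\in[1/4,3/4]$, and choose $\pi_k\in(0,1/10]$ with $\pi_k/\pi_{k-1}\in\{1,5/4,4/5\}$. Then

$$a=\pi_k-\pi_{k-1}\in\{0,\ \pi_k/5,\ -\pi_k/4\}.$$

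For $\tau\in[0,1]$, put

$$\sigma(\tau)=\pi_k+(2-\tau)a\in[\pi_k/2,\,7\pi_k/5],\qquad b(\tau)=\tfrac1{200}\sigma(\tau)^2-\tfrac12a^2.$$

Direct substitution gives

$$b(\tau)=\frac{\pi_k^2}{200}\quad\text{if }a=0,\qquad-\frac{\pi_k^2}{32}\le b(\tau)\le-\frac{\pi_k^2}{100}\quad\text{if }a\ne0. \tag{25}$$

By the intermediate value theorem, some $\tau_k\in(0,1)$ satisfies $\tau_k=\tau_{k-1}+b(\tau_k)$. Set

$$\sigma=\sigma(\tau_k),\qquad R_k=\psi^{-1}(\sigma),\qquad x^k=(a,b(\tau_k),\sigma,R_k).$$

Then (7) holds and $\|x^k\|\le2R_k$.

The two terms of the maximum in (23) are equal at $x^k$. Giving them weights $1-\tau_k$ and $\tau_k$ produces the subgradient $(0,0,\mu,0)$ of $f+\langle p^k,g\rangle$, where

$$\mu=1+\sigma-a+\tau_k\sigma/100\in(0,2).$$

The vector $\mu(0,0,-1,\psi'(R_k))$ is normal to $\operatorname{dom}f$ at $x^k$. Adding it gives (5) with $y^k=(0,0,0,\mu\psi'(R_k))$.

Now put $\delta_j=(4/5)^j\delta$, and start from $\pi_0=\delta$ and $\tau_0=1/2$. In stage $j=0,1,\dots$, first hold $\pi_k=\delta_j$ until $\tau_k\ge2/3$. Then alternate $\pi_k$ between $\delta_{j+1}$ and $\delta_j$ until $\tau_k\le1/3$ and $\pi_k=\delta_{j+1}$.

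By (25), $\tau_k$ stays in $[1/4,3/4]$, and stage $j$ ends after $O(\delta_j^{-2})$ iterations. Hence $\{\tau_k\}$ does not converge. Throughout stage $j$, we have $k=O(\delta_j^{-2})$ and $\psi(R_k)\le7\delta_j/5$, which proves the last bound in (24). □

**Proposition 6.2**

*(i) Let $\psi(R)=1/\log\log\log R$, and suppose $\epsilon_k\ge\rho^k$ for some $\rho>0$. Then Algorithm 3.1 has a run on (23) whose multipliers do not converge.*

*(ii) For every $\theta\in[0,1)$ and $M>1$, there is a semialgebraic program of the form (23) with sequences satisfying (5), (7) and*

$$\|y^k\|\max\{1,\|x^k\|\}^\theta\le k^{-M}\qquad\forall\,k\ge1$$

*for which $\{p^k\}$ does not converge.*

**Proof.** In (i), take $R_0=e^{e^e}$. The function $\psi$ is convex, as the reciprocal of a positive concave function, and $R|\psi'(R)|\le1/\log R$. Lemma 6.1 gives

$$\|y^k\|\max\{1,\|x^k\|\}\le\frac4{\log R_k}=4\exp\big(-e^{1/\psi(R_k)}\big).$$

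By (24), this is at most $\rho^k$ beyond an index that does not depend on $\delta$. Choosing $\delta$ small takes care of the earlier indices.

In (ii), take $R_0=1$ and $\psi(R)=R^{-\alpha}$, where $\alpha\in(0,1)$ is rational and $(1-\theta)/\alpha>2M$. Then

$$\|y^k\|\max\{1,\|x^k\|\}^\theta\le4R_k^{\theta-1}=4\psi(R_k)^{(1-\theta)/\alpha},$$

and we conclude in the same way. □

**Corollary 6.3** *For an o-minimal structure on the real field, the following are equivalent:*

*(i) The structure is polynomially bounded.*

*(ii) On every definable convex program with a finite optimal value and a Kuhn–Tucker vector, every run of Algorithm 3.1 has convergent multipliers.*

**Proof.** Proposition 3.8 shows that (i) implies (ii). If (i) fails, the logarithm is definable by Proposition 2.3, and Proposition 6.2(i) contradicts (ii). □

Rockafellar's theorem allows a duality gap. The next example shows that Proposition 3.8(a) cannot.

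**Proposition 6.4** *There is a feasible semialgebraic program with dual solutions on which Algorithm 3.1, with $\epsilon_k=k^{-2}$, has a run with $p^k\to\infty$.*

**Proof.** In $\mathbb R^2$, take

$$f(x)=\max\{x_1,-1\},\qquad g(x)=\max_{0\le t\le1}\{-2tx_1-t^2-t^7x_2\}.$$

Feasibility forces $x_1\ge0$, and the origin is feasible, so $f^*=0$. Also $g\ge0$, and $g(-1,x_2)\to0$ as $x_2\to\infty$. Thus every $p\ge0$ is a dual solution, with value $-1$.

Let $p^0=1$, and let $p^k>p^{k-1}$ solve $p^k=p^{k-1}+t_k^2$, where $t_k=1/(2p^k)$. At $x^k=(-t_k,0)$, the maximum defining $g$ is attained at $t_k$ and equals $t_k^2$. Hence (7) holds, and so does (5) with $y^k=(0,-t_k^6/2)$. Finally,

$$(p^k)^3-(p^{k-1})^3\ge(p^k)^2t_k^2=\tfrac14.$$

Thus $p^k\to\infty$ and $\|y^k\|\le k^{-2}/8$. Since $\|x^k\|\le1$, (6) holds. □

The KKT-based theorem of [6] also covers the exponential method. For $c_k\equiv1$, that method replaces (2) and (7) by

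$$\phi_k(x)=f(x)+\sum_ip_i^{k-1}e^{g_i(x)},\qquad p_i^k=p_i^{k-1}e^{g_i(x^k)}.$$

Here the primal solution cannot be dispensed with, even for semialgebraic data.

**Proposition 6.5** *There is a semialgebraic program with a Kuhn–Tucker vector on which the exponential method, with the test (5)–(6) and $\epsilon_k=k^{-2}$, has a run with unbounded multipliers.*

**Proof.** In $\mathbb R^3$, take $g(x)=(x_1-x_2,\ x_2^2)$ and

$$f(x)=\max_{0\le t\le1}\{t(1-x_1)-t^4x_3\}$$

on the domain $\{x:x_1\ge-1\}$. Since $f\ge0$ and $f(0,0,x_3)\to0$ as $x_3\to\infty$, we have $f^*=0$, and $0$ is a Kuhn–Tucker vector.

Start from $p^0=(1/10,1)$. Set $x_1^k=1$ if $p_1^{k-1}\le k^{-1/2}/10$, and $x_1^k=-1$ otherwise. Let $x_2^k=\sigma_k>0$ solve

$$2\sigma_kp_2^{k-1}e^{\sigma_k^2}=p_1^{k-1}e^{x_1^k-\sigma_k},$$

so that $2\sigma_kp_2^k=p_1^k$. Induction gives $p_2^k\ge1$ and $p_1^k\le e/10$, whence $\sigma_k\le1/2$. Thus $p_1^k\ge p_1^{k-1}$ when $x_1^k=1$, and $p_1^k\ge e^{-3/2}p_1^{k-1}$ otherwise. A second induction gives

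$$p_1^k\ge e^{-3/2}k^{-1/2}/10. \tag{26}$$

If $x_1^k=1$, take $x_3^k=0$. Every $t$ then attains the maximum defining $f$. The choice $t=p_1^k\le ek^{-1/2}/10$ gives $y^k=(0,0,-t^4)$, which satisfies (6).

If $x_1^k=-1$, take $x_3^k=1/(2t^3)$ with $0<t\le p_1^k$. The maximum is attained at $t$, and adding a normal vector to the domain again gives $y^k=(0,0,-t^4)$. Since $t^4x_3^k=t/2$, (6) holds when $t$ is small enough.

Finally, $\log p_2^k=\sum_{j\le k}(p_1^j/2p_2^j)^2$. If $\{p_2^k\}$ were bounded, (26) would make the right side diverge, a contradiction. □

We do not know whether Proposition 3.8 extends to all definable Bregman kernels whose zone contains the nonnegative orthant.

## References

[1] R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025).

[2] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis* 274 (2018) 3003-3032.

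[3] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization* 18 (2007) 556-572.

[4] D. D'Acunto and V. Grandjean. On gradient at infinity of semialgebraic functions. *Annales Polonici Mathematici* 87 (2005) 39-49.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84 (1996) 497-540.

[6] J. Eckstein. A practical general approximation criterion for methods of multipliers based on Bregman distances. *Mathematical Programming* 96 (2003) 61-86. Numbering follows RUTCOR Research Report RRR 61-2000, revised July 2002.

[7] J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. *Mathematical Programming* 141 (2013) 319-348.

[8] J. Eckstein and C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809 (2025).

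[9] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis* 28 (2018) 1641-1705.

[10] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *Journal of Mathematical Analysis and Applications* 350 (2009) 859-871.

[11] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics* 43 (2006) 137-177.

[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv preprint (2025).

[13] X. Li, R. T. Rockafellar, and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519 (2026).

[14] C. Miller. Exponentiation is hard to avoid. *Proceedings of the American Mathematical Society* 122 (1994) 257-259.

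[15] T. Mostowski. Lipschitz equisingularity. *Dissertationes Mathematicae* 243 (1985).

[16] N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. *Annales Scientifiques de l'École Normale Supérieure* 49 (2016) 399-421.

[17] A. Parusiński. Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure* 27 (1994) 661-696.

[18] R. T. Rockafellar. *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[19] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* 1 (1976) 97-116.
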